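# The Kullback–Leibler Cost of Missing Cells and Casewise Outliers in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust covariance estimators such as cellRCov are designed for data that contain casewise outliers, cellwise outliers and missing cells together, and their accuracy is measured by the Kullback–Leibler discrepancy. We study how small this discrepancy can be. Consider $n$ centered Gaussian cases in $p$ dimensions, with covariance eigenvalues in $[1/\kappa,1]$ for some $\kappa\ge2$. Cells are missing independently with probability $q\le 1/2$, and the cases are contaminated at a small level $\eta$ in total variation. For $qp\gtrsim\log n$ and $n\gtrsim p\log(1/q)$ we determine the minimax discrepancy up to universal constants. Whenever it is at most one, it is of order

$$\frac{p^2}{n}(1+q^2\kappa)^2+\eta^2(1+q\kappa)^2 .$$

Thus the condition number, which plays no role for complete data, amplifies the sampling error and the effect of outlying cases by two different factors. The lower bound also applies to cellwise outliers, even if all of them are flagged correctly. The matching estimator uses $q$, $\eta$ and $\kappa$, and is not computationally efficient.

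## 1 Introduction

Many multivariate methods use the covariance matrix through its inverse. Examples are Mahalanobis distances, discriminant analysis and canonical correlation analysis. For such methods the variance must be estimated with small relative error in every direction, including directions in which the data hardly vary. The Kullback–Leibler (KL) discrepancy measures this kind of error. For complete Gaussian data with $n\ge 2p$, the sample covariance matrix has a discrepancy of order $p^2/n$, however ill-conditioned the true matrix is.

Real data matrices often have missing cells. They may also contain outlying rows, called casewise outliers, and outlying entries, called cellwise outliers (Alqallaf et al., 2009). When $p$ is large, a modest fraction of missing or outlying cells leaves no row intact.

Centofanti, Hubert and Rousseeuw (2025) introduced the cellRCov estimator to handle these three problems jointly in high dimensions. They derived its influence functions and its large-sample behavior at a fixed distribution. They also measured its KL discrepancy by simulation, and found that deleting 20% of the cells changed the results little. This raises the question of how small the discrepancy of any such method can be, uniformly over the covariance matrix.

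Most theory for incomplete data concerns absolute error. Lounici (2014), Cai and Zhang (2016) and Lounici and Pacreau (2023) obtain minimax rates in the operator or Frobenius norm, where a fixed missing rate only affects constants. Converting a Frobenius bound gives a discrepancy of order $\kappa^2p^2/n$, where $\kappa$ bounds the condition number. The factor $\kappa^2$ also appears in the upper bound of Bhattacharyya et al. (2025) for self-censored Gaussian data.

Minimax covariance estimation under casewise contamination was studied for complete data by Chen, Gao and Ren (2018). Contamination and missing cells are combined by Hu and Reingold (2021), Ma et al. (2024) and Caramanis et al. (2026), who estimate means or regression coefficients. Verchand et al. (2026) treat covariance in relative operator norm, for rows that are either complete or entirely missing, with an extension to a fixed collection of patterns.

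To our knowledge, the minimax KL discrepancy with independently missing cells has not been determined, even without outliers. We determine it jointly in $n$, $p$, $\kappa$, the missing rate $q\le1/2$ and a small casewise contamination level $\eta$. We assume that $qp\gtrsim\log n$, so that complete rows are absent, and for the upper bound that $n\gtrsim p\log(1/q)$.

The main novelty is the dependence on the condition number. Missing cells begin to inflate the sampling error at $\kappa\approx q^{-2}$, but they amplify casewise outliers already at $\kappa\approx q^{-1}$. For fixed $q$ the factor $\kappa^2$ above cannot be removed, whereas for small $q$ and large $\kappa$ it can be reduced by a factor $q^4$. We also show that cellwise and casewise outliers together can cause a population bias that neither type causes alone.

Section 2 describes the model and the estimator, and Section 3 states the minimax bounds. Section 4 discusses hard and easy covariance matrices, and Section 5 concludes. All proofs are in the Supplementary Material.

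## 2 Methodology

### 2.1 The model and the loss

Let $\mathcal S_\kappa=\{\Sigma: I/\kappa\preceq\Sigma\preceq I\}$, where $\preceq$ is the Loewner order. Draw $X\sim N_p(0,\Sigma)$ and replace each cell by NA with probability $q$, independently of $X$ and of the other cells. Denote the resulting law by $H_\Sigma$. The set $O$ of observed coordinates is called the *mask*, and $m=qp$ is the expected number of missing cells in a row.

We observe $n$ independent rows from a law $H$ with

$$d_{\rm TV}(H,H_\Sigma)\le\eta . \tag{1}$$

So with probability at most $\eta$ a row is replaced by an arbitrary row, with an arbitrary mask. This includes the mixtures $(1-\eta)H_\Sigma+\eta G$. The loss is

$$\mathrm{KL}(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-p-\log\det(\widehat\Sigma\Sigma^{-1}),$$

taken to be infinite unless $\widehat\Sigma\succ0$. Estimators may be randomized and may depend on $q,\eta,\kappa$.

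We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The letters $c,C$ denote positive universal constants that may change between lines. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means that this holds in both directions.

### 2.2 A covariance decomposition

For $U\succ0$, let $U^{[O]}$ be the inverse of the submatrix $U_{OO}$, padded with zeros to size $p\times p$. Then

$$P=U^{1/2}U^{[O]}U^{1/2}$$

is the orthogonal projection onto $U^{1/2}\mathbb R^O$, where $\mathbb R^O$ denotes the vectors supported on $O$. The vector $PU^{-1/2}X$ depends only on the observed cells. Define

$$\mathcal C(U)=U^{1/2}(I-\mathbb EP)U^{1/2}.$$

This is the average conditional covariance of an $N(0,U)$ vector given its observed cells. We call $U$ *regular* if $\mathcal C(U)\preceq\frac34U$, that is, if $\mathbb EP\succeq I/4$.

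A covariance matrix need not be regular. However, it can be made regular by adding a term that is relatively large in only $O(m)$ directions.

**Proposition 1.** *Let $q\le1/2$, $\Sigma\in\mathcal S_\kappa$ and $S\succ0$. The equations*

$$S^+=S+\tfrac43\,\mathcal C(S^+),\qquad \Sigma^*=\Sigma+\tfrac32\,\mathcal C(\Sigma^*)$$

*have smallest positive definite solutions, with the following properties.*

*(a) $S^+$ is regular and $S\preceq S^+$. If $S\preceq t\Sigma^*$, then $S^+\preceq9t\Sigma^*$.*

*(b) $\Sigma\preceq\Sigma^*\preceq10(1+q\kappa)\Sigma$.*

*(c) $v^T\Sigma^*v\le2v^T\Sigma v$ for all $v$ in a subspace of codimension at most $3m$.*

After standardizing by a regular matrix, linear functionals of the covariance can be estimated at rates that do not involve $\kappa$.

**Proposition 2.** *Let $q\le1/2$, let $U\succeq\Sigma$ be a given regular matrix, and put $\Theta=U^{-1/2}\Sigma U^{-1/2}$. Let $\mathcal T$ be a given set of at most $e^D$ symmetric matrices of Frobenius norm at most 1, with $D\ge1$. Suppose we have $N$ rows from model (1), where $\nu=\eta+p/N\le c$. Then there is a symmetric estimator $\widehat\Theta$ such that, with probability at least $1-C(e^{-D}+e^{-p})$,*

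$$\max_{T\in\mathcal T}|\langle T,\widehat\Theta-\Theta\rangle|\le C\big(\sqrt{D/N}+\nu\big).$$

### 2.3 The estimator

Put $k=\min(p,\lceil3m\rceil)$ and split the rows into three parts. The construction has the following steps, whose details are in Section D.

1. *Matrix standardization.* Alternate Propositions 2 and 1 on the first part, to obtain a regular $U$ with $\Sigma\preceq U\preceq19\Sigma^*$.
2. *Preliminary fit.* Estimate $\Theta$ from the second part, and separate the eigenvectors of the $k$ smallest estimated eigenvalues from the others.
3. *Refitting.* Estimate the $k\times k$ block of these eigenvectors again, from the third part.
4. *Shrinkage.* Scale down the two diagonal blocks, by different factors.
5. *Final estimate.* Combine the blocks and undo the standardization.

If there are too few rows for Step 1, the estimator returns $I/\kappa$. Step 1 follows the recursive preconditioning idea of Kamath et al. (2019), with $S\mapsto S^+$ added to account for missing cells. Step 4 exploits the fact that the loss penalizes overestimation linearly and underestimation only logarithmically.

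## 3 Minimax properties

For a sufficiently small universal $c_0$ and a sufficiently large universal $C_0$, assume that

$$\kappa\ge2,\qquad 0<q\le\tfrac12,\qquad 0\le\eta\le c_0,\qquad n\ge p\ge2,\qquad m=qp\ge C_0\log n. \tag{2}$$

Define

$$\Phi=\frac{p^2}{n}+\eta^2+p\log\Big(1+q\kappa\Big(\frac mn+\frac{\eta^2}{p}\Big)\Big)+m\log\Big(1+q^2\kappa^2\Big(\frac mn+\frac{\eta^2}{m}\Big)\Big). \tag{3}$$

**Theorem 1.** *Assume (2). For every estimator $\widehat\Sigma$ there are $\Sigma\in\mathcal S_\kappa$ and $H$ satisfying (1) such that $\mathrm{KL}(\widehat\Sigma,\Sigma)\ge c\,\Phi$ with probability at least $2/3$.*

**Theorem 2.** *Assume (2) and $n\ge C_0\,p\log(1/q)$. For all $\Sigma\in\mathcal S_\kappa$ and all $H$ satisfying (1), the estimator of Section 2.3 has $\mathrm{KL}(\widehat\Sigma,\Sigma)\le C\,\Phi$ with probability at least $1-1/n$.*

The inequalities $(\log 2)\min(x,u)\le u\log(1+x/u)\le x$ give

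$$\min(\Phi,m)\asymp\min\Big(\frac{p^2}{n}(1+q^2\kappa)^2+\eta^2(1+q\kappa)^2,\;m\Big).$$

Along any sequence satisfying the conditions of Theorem 2, uniform consistency in KL is therefore possible if and only if

$$\frac{n}{p^2(1+q^2\kappa)^2}\to\infty\qquad\text{and}\qquad\eta(1+q\kappa)\to0 .$$

The logarithms in (3) matter when $n$ is proportional to $p$. For fixed $q$ and fixed $n/p\ge1$, Theorem 1 gives a loss of order at least $p\log\kappa$. The constant estimator $I/\kappa$ already attains that order.

A condition such as $qp\gtrsim\log n$ is needed in Theorem 1. Suppose that $\eta=0$, $qp\le(\log n)/8$ and $n\ge p^2$. Then at least $n^{3/4}$ complete rows are expected, and the loss of their sample covariance has a distribution that does not depend on $\Sigma$.

Theorem 1 also covers cellwise outliers. Suppose cells are missing with probability $q_0$, and each remaining cell is independently replaced with probability $\varepsilon$ by a value drawn from a given law. Such data can be simulated from data with missing rate $q=1-(1-q_0)(1-\varepsilon)$, together with the positions of the outlying cells. If this $q$ satisfies (2), the lower bound thus holds even for a method that flags every outlying cell correctly.

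The interaction between the two types of outliers persists at the population level. Let $H_{\Sigma,\varepsilon,z}$ be the law of $X$ after each $X_j$ is independently replaced by a constant $z_j$ with probability $\varepsilon$. This is the model behind the cellwise influence function of cellRCov. Define

$$\mathcal B(\varepsilon,\eta)=\inf_{T}\ \sup_{\Sigma\in\mathcal S_\kappa,\,z,\,G}\ \mathrm{KL}\Big(T\big((1-\eta)H_{\Sigma,\varepsilon,z}+\eta G\big),\Sigma\Big),$$

where $T$ ranges over all functionals and $G$ over all laws on $\mathbb R^p$.

**Theorem 3.** *Let $\kappa\ge2$, $0<\varepsilon\le1/2$, $0<\eta\le c_0$ and $\varepsilon p\ge C_0\log(1/\eta)$. Then*

$$\mathcal B(\varepsilon,0)=0,\qquad \mathcal B(0,\eta)\le C\eta^2,\qquad \mathcal B(\varepsilon,\eta)\ge c\,\varepsilon p\log\Big(1+\frac{\varepsilon\kappa^2\eta^2}{p}\Big).$$

## 4 Examples

### 4.1 Hidden directions of small variance

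The matrices behind the logarithmic terms of (3) have small variance on a generic subspace whose dimension is a small multiple of $m$. A typical row misses too many cells to reveal any linear combination in this subspace. Its observed covariance submatrix has smallest eigenvalue of order at least $q$, even when that of $\Sigma$ is of order $1/\kappa$. A related observation is that changing one cell per row can put all data on a hyperplane (Raymaekers and Rousseeuw, 2026).

This explains the form of (3). Of the roughly $p^2$ parameters, about $pm$ describe the position of the hidden subspace, and their error is amplified by $q\kappa$. About $m^2$ describe the covariance within it, and their error is amplified by $q^2\kappa^2$. Casewise outliers can spend their whole budget on the latter group.

### 4.2 The A09 and A06 models

The A09 and A06 matrices in the simulations of Centofanti et al. (2025) have entries $\rho^{|j-\ell|}$. They have no such hidden directions, which is consistent with the mild effect of missing cells reported there.

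**Proposition 3.** *Assume (2) and $n\ge C_0\,p\log\kappa$. There is an estimator whose loss under (1) is at most $C(p^2/n+\eta^2)$ with probability at least $1-1/n$, for every $\Sigma\in\mathcal S_\kappa$ with $\mathcal C(\Sigma)\preceq\Sigma/2$. If $q\le1/4$, this last inequality holds whenever $\Sigma$ is proportional to $(\rho^{|j-\ell|})$ with $|\rho|<1$.*

## 5 Conclusions

Under (2) and $n\gtrsim p\log(1/q)$, we have determined the minimax KL discrepancy for Gaussian data with missing cells and casewise contamination. The lower bound limits every refinement of cellRCov. Once complete rows are absent, neither better flagging nor better imputation can make the worst-case discrepancy independent of the condition number. The matrices of Section 4.1 would therefore be a useful addition to simulation studies.

The constants have not been optimized, and the estimator only serves to show that the lower bound is sharp. We have not proved a matching upper bound for unflagged cellwise outliers, or for $n$ below the order $p\log(1/q)$.

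# Supplementary Material

The constants $c,C$ below do not depend on $c_0,C_0$, which are fixed last.

## A Standard facts

We use the following published results.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) For an $N\times r$ standard Gaussian matrix with $N\ge r$, each of the bounds $s_{\min}\ge\sqrt N-\sqrt r-t$ and $s_{\max}\le\sqrt N+\sqrt r+t$ on its singular values fails with probability at most $e^{-t^2/2}$.

**(F2)** (Tropp, 2012, Theorem 1.1.) If independent $d\times d$ matrices satisfy $0\preceq Z_i\preceq I$ and $\sum\mathbb EZ_i\succeq\mu I$, then $\sum Z_i\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$.

**(F3)** (Candès and Plan, 2011, Lemma 3.1.) The $d\times d$ matrices with rank at most $j$ and Frobenius norm 1 have a $1/4$-net of size at most $36^{(2d+1)j}$.

**(F4)** (Devroye et al., 2018, Theorem 1.1.) The total variation distance between $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ is at least $\frac1{100}\min(1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F)$.

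Let $\mathrm{Div}$ denote the KL divergence between laws. The loss equals $2\,\mathrm{Div}(N(0,\widehat\Sigma)\|N(0,\Sigma))$. It is therefore invariant under invertible linear maps and does not increase under marginalization.

Split a Gaussian vector into two blocks. Let $A$ be the covariance of the first block, $\beta$ the regression matrix of the second on the first, and $\Gamma$ the residual covariance. With hats for the same quantities under $\widehat\Sigma$, the chain rule reads

$$\mathrm{KL}(\widehat\Sigma,\Sigma)=\mathrm{KL}(\widehat A,A)+\operatorname{tr}\big(\Gamma^{-1}(\widehat\beta-\beta)\widehat A(\widehat\beta-\beta)^T\big)+\mathrm{KL}(\widehat\Gamma,\Gamma). \tag{A.1}$$

We also use that $\log(1+x)$ is subadditive, that $\log(1+tx)\asymp\log(1+x)$ for a constant $t>0$, and that $u\log(1+x/u)$ increases in $u$.

## B Derivation of the lower bounds

Put $r=\lfloor m/200\rfloor$, which is large when $C_0$ is large.

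**Lemma 1.** *There are a $p\times2r$ matrix $V$ with orthonormal columns and a set of "good" masks, of probability at least $1-3e^{-m/50}$, with the following property. If $\Sigma_0\succeq\frac45(I-VV^T)$ and $O$ is good, then $(\Sigma_0)_{OO}\succeq(q/14)I$.*

**Proof.** Let $Z$ be a $p\times2r$ standard Gaussian matrix and $V=Z(Z^TZ)^{-1/2}$. Let $M$ be the complement of an independent mask. Chernoff's bound gives $|M|\ge m/2$ except with probability $e^{-m/8}$.

By (F1) with $t=\sqrt m/5$, except with further probability $2e^{-m/50}$ we have $s_{\max}(Z)\le1.3\sqrt p$, and the rows in $M$ satisfy $s_{\min}(Z_M)\ge0.4\sqrt m$. Then $V_M^TV_M\succeq(q/11)I$. By Fubini's theorem we can fix $V$ such that this inequality holds for masks of probability at least $1-3e^{-m/50}$.

For these masks $V_O^TV_O\preceq(1-q/11)I$. Hence $I-V_OV_O^T\succeq(q/11)I$, and the claim follows from $4/55\ge1/14$. ∎

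Put $\gamma=5/(4\kappa)$ and let $\tau\in[\gamma,4/5]$. We use three configurations. In each, $V_1$ is $p\times a$, $V_2$ is $p\times b$ with $b\le a$, the columns of $[V_1,V_2]$ are orthonormal, and $\Sigma_0V_j=\tau_jV_j$.

(i) $\Sigma_0=\frac45I$, with any such $V_1,V_2$.

(ii) $\Sigma_0=\frac45(I-VV^T)+\gamma VV^T$, where $V_2=V$ and $V_1$ spans its orthogonal complement.

(iii) $\Sigma_0=\frac45(I-VV^T)+\tau V_1V_1^T+\gamma V_2V_2^T$, where $V=[V_1,V_2]$.

The table lists their parameters, and defines $\omega_1,\omega_2$ and $\lambda=\tau_1\sqrt{\omega_1\omega_2}$.

| | $a$ | $b$ | $\tau_1$ | $\tau_2$ | $\omega_1$ | $\omega_2$ | $\lambda^2$ |
|---|---|---|---|---|---|---|---|
| (i) | $\lfloor p/2\rfloor$ | $\lfloor p/2\rfloor$ | $4/5$ | $4/5$ | $5/4$ | $5/4$ | $1$ |
| (ii) | $p-2r$ | $2r$ | $4/5$ | $\gamma$ | $5/4$ | $14/q$ | $56/(5q)$ |
| (iii) | $r$ | $r$ | $\tau$ | $\gamma$ | $14/q$ | $14/q$ | $(14\tau/q)^2$ |

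For good masks, $\|V_j^T\Sigma_0^{[O]}V_j\|\le\omega_j$. This follows from $\Sigma_0^{[O]}\preceq\Sigma_0^{-1}$ when $\omega_j=5/4$, and from Lemma 1 otherwise. Note also that $\sqrt{\omega_1/\omega_2}\ge\min(1,1/\lambda)$ in all three configurations.

For a $b\times a$ matrix $B$ define

$$\Sigma_B=(I+V_2BV_1^T)\,\Sigma_0\,(I+V_2BV_1^T)^T .$$

**Lemma 2.** *If $\|B\|\le\frac1{10}\min(1,1/\lambda)$, then $\Sigma_B\in\mathcal S_\kappa$, and for every good mask*

$$\mathrm{Div}\big(N(0,(\Sigma_B)_{OO})\,\|\,N(0,(\Sigma_0)_{OO})\big)\le\tfrac92\lambda^2\|B\|_F^2 .$$

**Proof.** The eigenvalues of $\Sigma_B$ lie between $0.81\gamma\ge1/\kappa$ and $1.21\cdot\frac45\le1$.

Put $F_j=(\Sigma_0)_{OO}^{-1/2}(V_j)_O$, so that $\|F_j\|^2\le\omega_j$. After whitening by $(\Sigma_0)_{OO}$, the matrix $(\Sigma_B)_{OO}$ becomes $I+W$ with

$$W=\tau_1\big(F_2BF_1^T+F_1B^TF_2^T+F_2BB^TF_2^T\big).$$

Since $\|B\|\le\sqrt{\omega_1/\omega_2}$, we get $\|W\|_F\le3\lambda\|B\|_F$ and $\|W\|\le3\lambda\|B\|\le0.3$. Now apply $w-\log(1+w)\le w^2$, valid for $w\ge-1/2$, to the eigenvalues of $W$. ∎

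Under $\Sigma_B$ we have $V_1^TX\sim N(0,\tau_1I)$, and $V_2^TX$ equals $BV_1^TX$ plus independent $N(0,\tau_2I)$ noise. So (A.1) yields

$$\mathrm{KL}(\widehat\Sigma,\Sigma_B)\ge\mathrm{KL}(\widehat A,I_a)+\frac{\tau_1}{\tau_2}\operatorname{tr}\big((\widehat B-B)\widehat A(\widehat B-B)^T\big), \tag{B.1}$$

where $\widehat A=V_1^T\widehat\Sigma V_1/\tau_1$, and $\widehat B$ is the regression matrix under $\widehat\Sigma$. Neither depends on $B$.

**Lemma 3.** *Let $B$ have independent $N(0,s^2)$ entries, and put $x=(\tau_1/\tau_2)bs^2$. For every fixed $\widehat\Sigma$,*

$$\mathbb P\big(\mathrm{KL}(\widehat\Sigma,\Sigma_B)\le\tfrac a{10}\log(1+x)\big)\le e^{-ab/10}.$$

**Proof.** Put $\ell=\log(1+x)$ and $t=b/(2\ell)$, and let $\alpha_j$ be the eigenvalues of $\widehat A$. We insert (B.1) and integrate over $B$. The Gaussian integral is largest at $\widehat B=0$, so

$$\mathbb E\,e^{-t\,\mathrm{KL}(\widehat\Sigma,\Sigma_B)}\le\exp\Big(-\frac b2\sum_{j=1}^a\Big[\frac{\alpha_j-1-\log\alpha_j}{\ell}+\log\Big(1+\frac{x\alpha_j}{\ell}\Big)\Big]\Big).$$

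Both terms in the bracket are nonnegative. If $\alpha_j\ge\ell/(ex)$, the second is at least $\log(1+1/e)>0.3$. Otherwise $\alpha_j-1-\log\alpha_j\ge\log(x/\ell)\ge\ell/2$, because $x=e^\ell-1\ge\ell e^{\ell/2}$.

Each bracket therefore exceeds $0.3$. Markov's inequality bounds the probability by $\exp(ab/20-0.15ab)=e^{-ab/10}$. ∎

**Proof of Theorem 1.** In each configuration put $\xi=b/n+\eta^2/a$. In (iii) choose $\tau=\max(\gamma,q\sqrt\xi/14)$, so that $\lambda^2\ge\xi$.

Let $\pi$ be the law of $B$ in Lemma 3 with $s^2=10^{-4}\xi/(b\lambda^2)$, conditioned on $\|B\|\le4s\sqrt a$. By (F1) this event has probability at least $1/2$. On the support of $\pi$,

$$\|B\|^2\le\frac{0.0016}{\lambda^2}\Big(\frac an+\frac{\eta^2}b\Big)\le0.0032\min(1,\lambda^{-2}).$$

The last step uses $a/n+\eta^2/b\le2$, together with $\lambda\ge1$ in (i) and (ii), and $a=b$ and $\lambda^2\ge\xi$ in (iii). Thus Lemma 2 applies. As $\|B\|_F^2\le b\|B\|^2$, the divergence for one row with a good mask is at most

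$$0.0072\,(ab/n+\eta^2). \tag{B.2}$$

Let $\mathcal F$ be the event $\mathrm{KL}(\widehat\Sigma,\Sigma_B)\le\frac a{10}\log(1+x)$. If $B\sim\pi$ is independent of the data, Lemma 3 shows that $\mathcal F$ has probability at most $2e^{-ab/10}$.

*Case $\eta^2>ab/n$.* Then $\eta>n^{-1/2}$. Pinsker's inequality, (B.2) and (2) give

$$d_{\rm TV}(H_{\Sigma_B},H_{\Sigma_0})\le3e^{-m/50}+0.085\,\eta\le\eta .$$

The single law $H=H_{\Sigma_0}$ thus satisfies (1) for every $B$ in the support. Under this law $\mathbb P(\mathcal F)\le2e^{-ab/10}\le1/3$.

*Case $\eta^2\le ab/n$.* Take $H=H_{\Sigma_B}$. By (2), all $n$ masks are good with probability at least $0.99$, and we condition on such masks. We use the small-ball form of Fano's method; see Chen, Guntuboyina and Zhang (2016).

Let $\mathbb P$ be the joint law of $B$ and the data, and let $\mathbb Q$ be their joint law when the data come from $\Sigma_0$ instead. By (B.2), $\mathrm{Div}(\mathbb P\|\mathbb Q)\le0.0144\,ab$. Data processing gives

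$$\mathbb P(\mathcal F)\le\frac{\mathrm{Div}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal F))}\le\frac{0.0144\,ab+\log2}{0.1\,ab-\log2}\le\frac14,$$

since $ab\ge r^2\ge100$. Unconditionally, $\mathbb P(\mathcal F)\le1/3$.

In both cases there is a $B$ for which, with probability at least $2/3$, the loss exceeds $\frac a{10}\log(1+x)$, where $x=10^{-4}(\tau_1/\tau_2)\xi/\lambda^2$. It remains to evaluate this bound.

In (i), $x=10^{-4}\xi\le1$, so the bound is of order $a\xi\asymp p^2/n+\eta^2$. In (ii), $a\asymp p$ and $x\asymp q\kappa(m/n+\eta^2/p)$. In (iii), $a\asymp m$ and

$$x\asymp\frac{q^2\xi}{\gamma\tau}\asymp\min(w,\sqrt w),\qquad w=q^2\kappa^2\xi. \tag{B.3}$$

Since $\log(1+\min(w,\sqrt w))\ge\frac12\log(1+w)$, this gives the last term of (3). The largest of the three bounds is at least $c\Phi$. ∎

**Proof of Theorem 3.** Without casewise outliers, $z_j$ is the only atom of the $j$th marginal. Conditionally on no coordinate being at its atom, the law is $N(0,\Sigma)$. Hence $\mathcal B(\varepsilon,0)=0$.

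Without cellwise outliers, any two Gaussian laws compatible with the observed law are within distance $\eta/(1-\eta)$ in total variation. By (F4), returning any compatible covariance matrix has loss at most $C\eta^2$.

For the last claim use configuration (iii) with $q=\varepsilon$, $\xi=\eta^2/r$ and $\tau=\max(\gamma,q\sqrt\xi/14)$. Take $B=\pm sI_r$ with $s^2=10^{-4}\xi/\lambda^2$. Lemma 2 and Pinsker's inequality give

$$d_{\rm TV}(H_{\Sigma_B},H_{\Sigma_0})\le3e^{-m/50}+0.015\,\eta\le\eta/2 .$$

Replacing NA by 0 shows that the two laws $H_\pm=H_{\Sigma_{\pm sI},\varepsilon,0}$ are within distance $\eta$. The measure $(1-\eta)\max(H_+,H_-)$ then has mass at most 1. Any probability law that dominates it can be written as $(1-\eta)H_\pm+\eta G_\pm$ for both signs, as in Chen, Gao and Ren (2018).

A functional returns one matrix at this law. By (B.1), the average of its two losses is at least

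$$\mathrm{KL}(\widehat A,I_r)+x\operatorname{tr}\widehat A\ge r\log(1+x),\qquad x=(\tau/\gamma)s^2 .$$

This $x$ satisfies (B.3), which proves the claim. ∎

## C Regular matrices and linear functionals

**Proof of Proposition 1.** Since $P$ is the projection onto $U^{1/2}\mathbb R^O$,

$$v^T\mathcal C(U)v=\mathbb E\min_{u\in\mathbb R^O}(v-u)^TU(v-u).$$

Thus $\mathcal C$ is monotone and positively homogeneous. It is continuous on positive definite matrices, and $\operatorname{tr}(U^{-1}\mathcal C(U))=p-\mathbb E|O|=m$. Taking $u$ equal to $v$ on $O$ gives

$$\mathcal C(U)\preceq q^2U+q(1-q)\|U\|I\preceq q\|U\|I. \tag{C.1}$$

Let $\theta\in\{4/3,3/2\}$. The sequence $U_0=S$, $U_{j+1}=S+\theta\,\mathcal C(U_j)$ increases. It stays below every *supersolution*, by which we mean every $W\succ0$ with $W\succeq S+\theta\,\mathcal C(W)$. By (C.1), $4\|S\|I$ is a supersolution. So the sequence converges to a solution that lies below all supersolutions.

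(a) The first two claims follow from the equation for $S^+$. Since $\mathcal C(\Sigma^*)\preceq\frac23\Sigma^*$, the matrix $9t\Sigma^*$ is a supersolution for that equation.

(b) The equation gives $\Sigma\preceq\Sigma^*$. From $\Sigma^*\preceq4I$ and (C.1) we get $\Sigma^*\preceq\Sigma+\frac38\Sigma^*+6qI$. Hence $\Sigma^*\preceq\frac85(1+6q\kappa)\Sigma$.

(c) The matrix $I-(\Sigma^*)^{-1/2}\Sigma(\Sigma^*)^{-1/2}$ is positive semidefinite with trace $3m/2$. At most $3m$ of its eigenvalues exceed $1/2$. ∎

Proposition 2 needs three lemmas. The first is a tensor form of the correlation inequality of Harris (1960).

**Lemma 4.** *If $U$ is regular, the self-adjoint operator $J:T\mapsto\mathbb E[PTP]$ has all its eigenvalues at least $1/16$.*

**Proof.** Reveal the mask one cell at a time, and let $M_j$ be the martingale differences of $P$. The projection $P$ increases with $O$ and the cells are independent. Therefore each $M_j$ is a scalar multiple of a positive semidefinite matrix, so $M_j\otimes M_j\succeq0$. Consequently

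$$J=\mathbb E[P\otimes P]=\mathbb EP\otimes\mathbb EP+\sum_j\mathbb E[M_j\otimes M_j]\succeq I/16 .\qquad∎$$

The second is a self-normalized inequality of a familiar type; compare Delyon (2009).

**Lemma 5.** *For $\zeta$ standard Gaussian, $A$ symmetric and $u,v>0$,*

$$\mathbb P\big(|\zeta^TA\zeta-\operatorname{tr}A|\ge2\sqrt{uv},\ \ \|A\zeta\|^2+\|A\|_F^2\le v\big)\le2e^{-u}.$$

**Proof.** For real $a$,

$$\mathbb E\exp\big(a(\zeta_1^2-1)-a^2\zeta_1^2-a^2\big)=(1-2a+2a^2)^{-1/2}e^{-a-a^2}\le1 .$$

For $a\ge0$ this follows from $e^{-2a}\le1-2a+2a^2$, and for $a<0$ from $\log(1-2a)\ge-2a-2a^2$. Diagonalizing $A$ gives

$$\mathbb E\exp\big(t(\zeta^TA\zeta-\operatorname{tr}A)-t^2(\|A\zeta\|^2+\|A\|_F^2)\big)\le1 .$$

Apply Markov's inequality with $t=\pm\sqrt{u/v}$. ∎

The third constructs a bounded score with a prescribed derivative. Its remainder does not involve the Frobenius norm of the error, which can be large when $n<p^2$.

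**Lemma 6.** *Let $I/2\preceq\Psi_0\preceq3I$, and let $A$ be symmetric with $\|A\|_F\le16$. There is a function $f$ with $|f|\le C$ such that, whenever $Y\sim N(0,\Psi_0+\Delta)$,*

$$|\mathbb Ef(Y)-\langle A,\Delta\rangle|\le C\rho^2,\qquad\rho=|\langle A,\Delta\rangle|+\|\Delta\| .$$

**Proof.** After whitening and rescaling, which only affect constants, we may assume $\Psi_0=I$ and $\|A\|_F\le1$. Solving eigenvalue by eigenvalue, choose a symmetric $B$ with $\|B\|\le1/2$ and $B(I+4B^2)^{-1}=A/4$. Then $\|B\|_F\le\|A\|_F/2\le1/2$. Put

$$\varphi(\Delta)=\mathbb E\,e^{iY^TBY}=\det\big(I-2iB(I+\Delta)\big)^{-1/2},\qquad f(y)=4\operatorname{Im}\frac{e^{iy^TBy}}{\varphi(0)} .$$

Since $|\varphi(0)|=\det(I+4B^2)^{-1/4}\ge e^{-1/4}$, the function $f$ is bounded. This already proves the claim for $\rho>1/2$.

Let $\rho\le1/2$ and put

$$K=(I-2iB)^{-1}B=A/4+2iB^2(I+4B^2)^{-1},\qquad Z=2iK\Delta .$$

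Then $\|K\|_F\le\|B\|_F$, so $\|Z\|_F\le\|\Delta\|\le1/2$. With the branch determined by continuity along $t\Delta$ for $0\le t\le1$,

$$\frac{\varphi(\Delta)}{\varphi(0)}=\det(I-Z)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}Z^j}{2j}\Big).$$

The terms with $j\ge2$ sum to $O(\rho^2)$, as $|\operatorname{tr}Z^j|\le\|Z\|_F^j$. The first term is $i\langle A,\Delta\rangle/4$ plus a real number of size at most $2\|B\|_F^2\|\Delta\|\le\rho/2$. The imaginary part of the exponential is therefore $\langle A,\Delta\rangle/4+O(\rho^2)$. ∎

**Proof of Proposition 2.** Write $\|\Delta\|_{\mathcal T}=\max_{T\in\mathcal T}|\langle T,\Delta\rangle|$. Transform each row $x_i$ to its projection $P_i$ and the vector $y_i=P_i(U^{-1/2}x_i+w_i)$, where the $w_i$ are independent $N(0,I)$.

For a clean row, $y_i$ given $P_i$ is $N(0,P_i\Psi P_i)$, where $\Psi=\Theta+I$ satisfies $I\preceq\Psi\preceq2I$. It suffices to estimate $\Psi$. We show successively for $\alpha=1/4,\,1/2,\,1$ that for every $\mathcal T$ some estimator satisfies

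$$\|\widehat\Psi-\Psi\|_{\mathcal T}\lesssim\sqrt{D/N}+\nu^\alpha \tag{C.2}$$

with the stated probability.

*Step 1: $\alpha=1/4$.* Couple the sample row by row with a clean sample, and put $h=\lceil2\eta N\rceil+p\le2\nu N$. By Chernoff's bound the samples differ in at most $h$ rows, except with probability $e^{-p}$. For a set $\mathcal I$ of rows define

$$J_{\mathcal I}(T)=\sum_{i\in\mathcal I}P_iTP_i,\qquad\widehat\Psi_{\mathcal I}=J_{\mathcal I}^{-1}\Big(\sum_{i\in\mathcal I}y_iy_i^T\Big),$$

whenever the inverse exists.

Consider first the clean sample. By Lemma 4 and (F2), the operator formed from all rows has eigenvalues at least $N/32$, except with probability $p^2e^{-N/128}\le e^{-p}$. As $\nu$ is small, every $J_{\mathcal I}$ with $|\mathcal I|\ge N-2h$ then has eigenvalues at least $N/64$. Condition on such masks.

Let $Y$ be the matrix with rows $y_i^T$. For unit vectors $u,v$, the variable $u^TYv$ is centered Gaussian with variance at most 2. A union bound over $1/4$-nets of the two spheres gives $\|Y\|^2\le CN$, except with probability $e^{-p}$.

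Fix $T\in\mathcal T$ and $|\mathcal I|\ge N-2h$. Put $T_{\mathcal I}=J_{\mathcal I}^{-1}T$, so that $\|T_{\mathcal I}\|_F\le64/N$. Write $y_i=P_i\Psi^{1/2}\zeta_i$ with standard Gaussian $\zeta_i$. Then

$$\langle T,\widehat\Psi_{\mathcal I}-\Psi\rangle=\zeta^TA\zeta-\operatorname{tr}A,$$

where $A$ is block diagonal with blocks $\Psi^{1/2}P_iT_{\mathcal I}P_i\Psi^{1/2}$ for $i\in\mathcal I$. When $\|Y\|^2\le CN$,

$$\|A\zeta\|^2+\|A\|_F^2\le(2\|Y\|^2+4N)\|T_{\mathcal I}\|_F^2\le C/N .$$

There are at most $(eN/2h)^{2h}\le\exp(CN\sqrt\nu)$ sets $\mathcal I$. Apply Lemma 5 with $u=D+p+CN\sqrt\nu$ and take a union bound. Except with probability $Ce^{-p}$, all these sets satisfy

$$\|\widehat\Psi_{\mathcal I}-\Psi\|_{\mathcal T}\le s:=C\big(\sqrt{D/N}+\nu^{1/4}\big).$$

We now select rows from the observed sample, following the resilience principle of Steinhardt et al. (2018). Call a set $\mathcal I$ of $N-h$ rows *stable* if, for every $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|\ge N-2h$, the matrix $\widehat\Psi_{\mathcal I'}$ exists and $\|\widehat\Psi_{\mathcal I'}-\widehat\Psi_{\mathcal I}\|_{\mathcal T}\le2s$.

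On the events above, any $N-h$ unchanged rows form a stable set. Conversely, every stable set contains $N-2h$ unchanged rows. So $\widehat\Psi_{\mathcal I}$ has error at most $3s$ for any stable $\mathcal I$.

*Step 2: from $\alpha\le1/2$ to $2\alpha$.* This is a one-step correction with bounded scores, in the spirit of Bickel (1975). If $D/N$ exceeds a small constant, Step 1 already gives the claim. Assume it does not.

For $T\in\mathcal T$ put $T'=J^{-1}T$, so that $\|T'\|_F\le16$ by Lemma 4. Form a new test set containing $PT'P/16$ for all $T\in\mathcal T$ and all $2^p$ masks, as well as $vv^T$ for $v$ in a $1/4$-net of the unit sphere. Its size is at most $e^{D+Cp}$.

Apply (C.2) to this set and to half of the rows. As $\sqrt{p/N}\le\nu^\alpha$, we obtain $\Psi_0$ such that $\Delta=\Psi-\Psi_0$ satisfies

$$\|\Delta\|+\max_{T,O}|\langle PT'P,\Delta\rangle|\le\rho:=C\big(\sqrt{D/N}+\nu^\alpha\big)\le1/2 .$$

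Condition on such a $\Psi_0$. For each $T$ and each mask, apply Lemma 6 on the range of $P$, with $A=PT'P$ and the compression of $\Psi_0$ to that range. This defines a bounded function $f_T$ of a transformed row. Its mean under the clean law is

$$\mathbb E\langle PT'P,\Delta\rangle+O(\rho^2)=\langle T,\Delta\rangle+O(\rho^2).$$

By (1), contamination changes this mean by $O(\eta)$. Let $\bar f_T$ be the average of $f_T$ over the other half of the rows. Hoeffding's inequality and a union bound give, except with probability $2e^{-D}$,

$$\max_{T\in\mathcal T}|\bar f_T-\langle T,\Delta\rangle|\lesssim\sqrt{D/N}+\eta+\rho^2\lesssim\sqrt{D/N}+\nu^{2\alpha}.$$

A symmetric minimizer $\widehat\Psi$ of $\max_T|\bar f_T-\langle T,\widehat\Psi-\Psi_0\rangle|$ has at most twice this error. Applying Step 2 twice proves the proposition. ∎

## D Derivation of the upper bounds

For symmetric $\Delta$ define

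$$\|\Delta\|_{(j)}=\sup\{\langle T,\Delta\rangle:\operatorname{rank}T\le j,\ \|T\|_F\le1\}.$$

This is the operator norm for $j=1$ and the Frobenius norm for $j=p$. It bounds $\|\Delta W\|_F$ for every $W$ with $j$ orthonormal columns.

A matrix of rank at most $2j$ is the sum of two matrices of rank at most $j$ with no larger Frobenius norm. So $\|\Delta\|_{(j)}$ is at most twice the maximum over the net in (F3), whose members can be symmetrized. Proposition 2 therefore controls $\|\cdot\|_{(j)}$ with $D=Cpj$. In the same way it controls the Frobenius norm of a given $k\times k$ diagonal block with $D=Ck^2$.

**Proof of Theorem 2.** Put $g=1+q\kappa$ and

$$e_1^2=\frac{p^2}n+\eta^2,\qquad e_2^2=\frac{pk}n+\eta^2,\qquad e_3^2=\frac{k^2}n+\eta^2 .$$

Note that $m\le k\le4m$. We apply Proposition 2 at most $n$ times, always on rows independent of $U$ and $\mathcal T$. By (2), all applications succeed with probability at least $1-Cne^{-m}\ge1-1/n$, and we work on that event. If a step cannot be carried out, the estimator returns $I/\kappa$.

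*Matrix standardization.* By Proposition 2, a batch of $N_0=\lceil Cp\rceil$ rows gives operator norm error at most $1/36$. Put $L=\lceil\log_2\kappa\rceil$.

Suppose first that $n<3LN_0$, so that $n\le Cp\log\kappa$. Together with $n\ge C_0p\log(1/q)$ and $C_0$ large, this gives $\kappa\ge q^{-4}$. Hence

$$\Phi\ge p\log\Big(1+\frac{q^2\kappa p}{n}\Big)\ge p\log\Big(1+\frac{\sqrt\kappa}{C\log\kappa}\Big)\gtrsim p\log\kappa .$$

Since $\mathrm{KL}(I/\kappa,\Sigma)\le p\log\kappa$, the theorem holds in this case.

Otherwise take $L$ batches from the first third of the rows. Start with the regular matrix $U_0=I$, for which $\Sigma\preceq U_0\preceq\kappa\Sigma^*$. Given a regular $U_j$ with $\Sigma\preceq U_j\preceq t_j\Sigma^*$, compute $\widehat\Theta$ from a new batch and set

$$S=U_j^{1/2}(\widehat\Theta+I/36)U_j^{1/2},\qquad U_{j+1}=S^+ .$$

Then $\Sigma\preceq S\preceq\Sigma+U_j/18\preceq(1+t_j/18)\Sigma^*$. By Proposition 1(a), we can continue with $t_{j+1}=9+t_j/2$. The last matrix $U=U_L$ is thus regular and satisfies $\Sigma\preceq U\preceq19\Sigma^*$.

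By Proposition 1(b) and (c), the matrix $\Theta=U^{-1/2}\Sigma U^{-1/2}$ satisfies

$$\frac{I}{190g}\preceq\Theta\preceq I,\quad\text{with at most $k$ eigenvalues below }\tfrac1{38}. \tag{D.1}$$

*Preliminary fit.* On the second third of the rows, estimate $\Theta$ in each of the norms $\|\cdot\|_{(j)}$ with $j=1,k,p$. Choose a symmetric $\widetilde\Theta$ that satisfies (D.1) and lies within the guaranteed error radius of all three estimates. Such a matrix exists, because $\Theta$ is one. By the triangle inequality,

$$\|\widetilde\Theta-\Theta\|\le\tfrac1{76},\qquad\|\widetilde\Theta-\Theta\|_{(k)}\lesssim e_2,\qquad\|\widetilde\Theta-\Theta\|_F\lesssim e_1 .$$

Work in an eigenbasis of $\widetilde\Theta$. Block 1 corresponds to its $p-k$ largest eigenvalues and block 2 to the others. If $k=p$, all terms involving block 1 are absent.

Put $A=\Theta_{11}$ and $\widetilde A=\widetilde\Theta_{11}$. Both lie between $I/76$ and $I$. Since $\widetilde\Theta_{21}=0$, we have $\|\Theta_{21}\|_F\lesssim e_2$. Hence $\beta=\Theta_{21}A^{-1}$ and the Schur complement $\Gamma=\Theta_{22}-\beta A\beta^T$ satisfy

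$$\|\beta\|_F\lesssim e_2,\qquad\Gamma\succeq I/(190g).$$

*Refitting.* From the last third of the rows we obtain in the same way a matrix $F\succeq I/(190g)$ with $\|F-\Theta_{22}\|_F\lesssim e_3+p/n$. Consider the symmetrized loss

$$\mathcal K=\mathrm{KL}(F,\Gamma)+\mathrm{KL}(\Gamma,F)=\langle\Gamma^{-1}-F^{-1},F-\Gamma\rangle=\|\Gamma^{-1/2}(F-\Gamma)F^{-1/2}\|_F^2. \tag{D.2}$$

Insert $F-\Gamma=\beta A\beta^T+(F-\Theta_{22})$ in the inner product. For the second summand use $\Gamma^{-1}-F^{-1}=\Gamma^{-1}(F-\Gamma)F^{-1}$ and the Cauchy–Schwarz inequality. This gives

$$\mathcal K\le\operatorname{tr}(\Gamma^{-1}\beta A\beta^T)+190g\sqrt{\mathcal K}\,\|F-\Theta_{22}\|_F .$$

Therefore $\mathcal K\le ky$, where $y=C(ge_2^2+g^2e_3^2+g^2p^2/n^2)/k$ is a known number.

*Shrinkage and final estimate.* Put $x=ge_2^2/p$. In the chosen basis define

$$\widehat\Theta=\operatorname{diag}\Big(\frac{\widetilde A}{1+x},\frac F{1+y}\Big),$$

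and return $\widehat\Sigma=U^{1/2}\widehat\Theta U^{1/2}$. By (A.1),

$$\mathrm{KL}(\widehat\Sigma,\Sigma)=\mathrm{KL}\Big(\frac{\widetilde A}{1+x},A\Big)+\frac{\operatorname{tr}(\Gamma^{-1}\beta\widetilde A\beta^T)}{1+x}+\mathrm{KL}\Big(\frac F{1+y},\Gamma\Big).$$

The first term is at most $\mathrm{KL}(\widetilde A,A)+p\log(1+x)$. The identity (D.2), applied to $\widetilde A$ and $A$, gives $\mathrm{KL}(\widetilde A,A)\lesssim e_1^2$. The second term is at most $Cpx/(1+x)\le Cp\log(1+x)$.

The third term is at most $4k\log(1+y)$. For $y\le1$ this follows from the bound $\mathcal K+k\log(1+y)$. For $y>1$, let $\mu_j$ be the eigenvalues of $\Gamma^{-1}F$. Since $\mathcal K=\sum(\mu_j+\mu_j^{-1}-2)$, both $\sum\mu_j$ and $\sum\mu_j^{-1}$ are at most $k(2+y)$. By Jensen's inequality the third term is then at most

$$\frac k{1+y}+k\log(1+y)+k\log(2+y)\le4k\log(1+y).$$

Finally we simplify. As $p/n\le e_2^2/k$,

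$$k\log(1+y)\lesssim k\log(1+ge_2^2/k)+k\log(1+g^2e_3^2/k).$$

The first summand is at most $p\log(1+x)$, because $k\le p$. Altogether,

$$\mathrm{KL}(\widehat\Sigma,\Sigma)\lesssim e_1^2+p\log(1+ge_2^2/p)+k\log(1+g^2e_3^2/k). \tag{D.3}$$

Now use $g=1+q\kappa$, $g^2\le2+2q^2\kappa^2$, $e_3\le e_2\le e_1$ and $k\asymp m$. By subadditivity, the right side of (D.3) is at most $C\Phi$. ∎

**Proof of Proposition 3.** If $\mathcal C(\Sigma)\preceq\Sigma/2$, then $4\Sigma$ is a supersolution for $\Sigma^*$, so $\Sigma^*\preceq4\Sigma$. The assumption on $n$ provides enough rows for the standardization. The preceding proof up to (D.3) thus holds with $g=1$, and bounds the loss by $Ce_1^2$.

If $\Sigma$ is proportional to $(\rho^{|j-\ell|})$, the variables $X_1$ and $X_j-\rho X_{j-1}$ for $j\ge2$ are independent. Write their standardized versions as $u_j^TX$. The vectors $\Sigma^{1/2}u_j$ form an orthonormal basis. For $U=\Sigma$, each of them lies in the range of $P$ with probability at least $(1-q)^2$. Hence $\mathbb EP\succeq(1-q)^2I\succeq I/2$ when $q\le1/4$. ∎
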